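\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\medskip\noindent\textit{\textbf{#1}}}

\title{A Short Convergence Proof for Stochastic Learning\\ with Distributed Features and Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent SODDA, due to Fang and Klabjan, minimizes a finite sum when both the rows and the columns of the data are spread over machines. Their main theorem states that it converges almost surely under a diminishing learning rate, with observations, features and gradient coordinates all sampled. We give a short, self-contained proof that uses no martingale convergence theorem and no variance computation. It consists of one deterministic induction, the fact that a sample size is an integer, and one absolutely convergent series. None of the three boundedness assumptions of the original analysis is needed for this theorem. The sublinear rate and the results for a constant learning rate follow from the same estimate in a few lines each.

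\noindent\textbf{Keywords.} distributed optimization, stochastic gradients, almost sure convergence, strong convexity
\end{abstract}

\section{Introduction}

When a data matrix is split by rows and by columns, no machine can evaluate the gradient of even one observation by itself. The stochastic doubly distributed algorithm (SODDA) of \citet{fk}, a paper we call FK, works around this in two stages. The machines first cooperate on a sampled estimate of the gradient. Each machine then runs an inner loop on its own block of parameters, using local data and this shared estimate.

The main theorem of FK (their Theorem 5) is that SODDA converges almost surely to the minimizer of a smooth, strongly convex objective. The proof has three obstacles to overcome. The inner loop has no explicit mean, feature sampling biases the gradient estimate, and a decrease in expectation has to be turned into convergence along sample paths. FK use, respectively, nested conditional moment bounds, second moments for sampling without replacement, and the supermartingale convergence theorem.

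In this paper, we remove all three tools. The inner loop is close to a single gradient step \emph{whichever} observations it picks, so no averaging over them is necessary. The sampling condition of FK makes the number of omitted features tend to zero, and an integer that tends to zero is eventually zero. Finally, our estimate for the inner loop is two-sided and holds on every path, which lets us finish by summing a series. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of FK, for all of its learning rates and sample sizes, without assuming bounded gradients, bounded variance or bounded iterates.
\item We obtain their $\mathcal O(1/t)$ bound whenever its constant is finite. At the single borderline batch size where it is not, we show that this rate can fail.
\item For a constant learning rate, we obtain their convergence to a neighborhood, with the batch size $B$ in place of $B^3$. We also obtain their convergence to the optimum, with a linear rate.
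\end{itemize}

Section 2 discusses earlier work and Section 3 describes SODDA. Section 4 states the results and deduces those of FK. The proofs are in the appendix; the whole proof of the main theorem is in Appendices A and B.

\section{Related Work}

We restrict attention to work that bears on the proof, and indicate what we take from it.

\topic{Doubly distributed methods:} SODDA extends RADiSA \citep{nk}, and both use the variance-reduced update of \citet{jz}. The analysis in FK is the only convergence proof for SODDA that we know. We keep its outline, namely a descent inequality for the optimality gap in which the inner loop is a gradient step with an error. FK attribute this view of the inner loop to \citet{bt}. Our induction is a discrete Gronwall argument, of the kind used to bound client drift in federated learning \citep{mitra}.

\topic{General convergence theorems:} \citet{bt}, \citet{lm} and \citet{kv} prove almost sure convergence for broad classes of inexact gradient methods without assuming bounded iterates. Applying such a result to SODDA would still require an estimate like our Lemma~\ref{lem:path}. These results also rest on martingale convergence, often through the theorem of \citet{rs}. They allow unbounded noise, whereas we exploit the fact that a finite sum gives bounds on every path. \citet{nguyen} point out that bounded gradients are incompatible with strong convexity, and analyze stochastic gradient descent without that assumption.

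\topic{Elementary sequence arguments:} A nonnegative sequence with $|y_{t+1}-y_t|=\mathcal O(\gamma_t)$ tends to zero if $\sum\gamma_ty_t<\infty=\sum\gamma_t$. This principle is known from \citet{ais}, and versions of it are applied to sample paths by \citet{mairal} and \citet{orabona}. We prove the case we need by summing the increments of $y_t^2$, a deterministic relative of the treatment of the squared gradient norm in \citet{bottou}. The induction for the $\mathcal O(1/t)$ rate is the standard one, which goes back to \citet{chung} and is also used in FK. The recurrence argument for a constant learning rate is that of \citet{foster}.

\section{Algorithm}

Given row vectors $x_1,\dots,x_N$ of length $d$ and differentiable losses $f_j$, the problem is
\[
\min_{\omega\in\mathbb R^d}F(\omega):=\frac1N\sum_{j=1}^Nf_j(x_j\omega).
\]
Let $g_j$ be the gradient of $\omega\mapsto f_j(x_j\omega)$. For $S\subseteq\{1,\dots,d\}$, let $I_S$ be the projection that sets the coordinates outside $S$ to zero. A machine that sees only the features in $S$ can compute $I_Sg_j(I_S\omega)$.

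The observations form $P$ groups and the features form $Q$ groups. Each feature group is cut into $P$ sub-blocks, and we write $\mathcal S$ for the resulting partition of $\{1,\dots,d\}$ into $QP$ sets. The inputs are deterministic: an integer batch size $B\ge1$, learning rates $\gamma_t>0$, and integer sample sizes $1\le c_t\le b_t\le d$ and $1\le d_t\le N$.

\medskip\noindent\textbf{Algorithm 1 (SODDA).} Set $\omega^0=0$. For $t=0,1,2,\dots$:
\begin{enumerate}
\item Draw uniformly a set $\mathcal B^t$ of $b_t$ features, a subset $\mathcal C^t\subseteq\mathcal B^t$ of size $c_t$, and a set $\mathcal D^t$ of $d_t$ observations. The pair $(\mathcal B^t,\mathcal C^t)$, the set $\mathcal D^t$ and the past are independent.
\item Compute $\mu^t=\frac1{d_t}\sum_{j\in\mathcal D^t}I_{\mathcal C^t}\,g_j(I_{\mathcal B^t}\omega^t)$.
\item Within each feature group, match the $P$ sub-blocks with the $P$ observation groups.
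\item Set $\bar\omega^0=\omega^t$. For $i=0,\dots,B-1$, and for all $S\in\mathcal S$ in parallel, pick an observation $j=j(S,i)$ from the group matched with $S$ and set
\[
I_S\bar\omega^{i+1}=I_S\bar\omega^{i}-\gamma_{t+1}I_S\big[g_j(I_S\bar\omega^i)-g_j(I_S\omega^t)+\mu^t\big].
\]
\item Set $\omega^{t+1}=\bar\omega^B$.
\end{enumerate}
This is Algorithm 1 of FK written with projections. Our results hold however the matchings and observations in steps 3 and 4 are chosen.

\section{Analysis}

We make two assumptions on the objective and one on the inputs.

\subsubsection*{Assumption 1:}
\begin{itemize}
\item For some $\xi>0$ and all $\omega,u$, we have $F(\omega+u)\ge F(\omega)+\ip{\nabla F(\omega)}{u}+\frac\xi2\norm u^2$.
\end{itemize}
\subsubsection*{Assumption 2:}
\begin{itemize}
\item For some $L\ge1$, every $g_j$ is $L$-Lipschitz.
\end{itemize}
\subsubsection*{Assumption 3:}
\begin{itemize}
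\item For some $\kappa\ge0$ and all $t$, we have $d-b_t\le(\kappa\gamma_{t+1})^2$.
\end{itemize}
The individual losses need not be convex. Without feature sampling, Assumption 3 holds with $\kappa=0$. Let $\omega^*$ be the minimizer of $F$. Fix any $c$ with $1\le c\le\min_tc_t$, for instance $c=1$, and put
\[
\Delta_t=F(\omega^t)-F(\omega^*),\qquad \lambda=\frac{2\xi Bc}{d}.
\]
We also use the constants
\[
\sigma=\max_j\norm{g_j(0)}+L\norm{\omega^*},\qquad K=\sigma^2+\frac{2L^2}{\xi},\qquad C=(4L+2\kappa)K,
\]
which depend only on the objective and on $\kappa$. The first result is the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold. If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $\norm{\omega^t-\omega^*}\to0$ almost surely.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

The proof rests on one inequality, which says that $\Delta_{t+1}-\Delta_t$ equals $-B\gamma_{t+1}\ip{\nabla F(\omega^t)}{\mu^t}$ up to a second-order term. In expectation, it shows that $\sum\gamma_{t+1}\Delta_t$ is finite. On a single path, it shows that the gap changes slowly. Together these facts force the gap to zero. For $\gamma_t=1/t$ the same inequality gives a rate.

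\begin{theorem}\label{thm:rate}
Let Assumptions 1--3 hold and let $\gamma_t=1/t$. If $\lambda>1$, there is a constant $W$ such that $\E\Delta_t\le W/(t+1)$ for all $t\ge0$. If $\lambda=1$, then $\E\Delta_t=\mathcal O((\log t)/t)$, and this order can be attained.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

With a constant learning rate the second-order term persists, and the iterates reach a neighborhood of the optimum.

\begin{theorem}\label{thm:const}
Let Assumptions 1--3 hold, let $\gamma_t=\gamma\le1/(LB)$, and suppose that $\Delta_t\le R$ for all $t$ and some constant $R$. Put $\theta=C(1+R)\,dB\gamma/(2\xi c)$. Then $\liminf_t\Delta_t\le\theta$ almost surely. If also $\lambda\gamma<1$, then
\[
\E\Delta_t\le(1-\lambda\gamma)^t\Delta_0+\theta\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

If only gradient coordinates are sampled, the second-order term is at most a multiple of $\norm{\nabla F(\omega^t)}^2$. The descent term then absorbs it.

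\begin{theorem}\label{thm:exact}
Let Assumptions 1 and 2 hold. Let $b_t=d$, $d_t=N$ and $\gamma_t=\gamma$ for all $t$, where $(3B-2)L\gamma<c/d$. Then $\omega^t\to\omega^*$ almost surely, and
\[
\E\Delta_t\le(1-\rho)^t\Delta_0,\qquad\text{where }\rho=2\xi B\gamma\Big(\frac cd-(3B-2)L\gamma\Big)\in\big(0,\tfrac12\big].
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\subsection{Recovering the Original Theorems}

Our Assumptions 1 and 2 are Assumptions 2 and 3 of FK. Their remaining assumptions are a bound $\norm{g_j}\le M_1$ on $\mathbb R^d$ (used in their Theorems 1--3), a bound $\norm{\omega^t}\le M_2/2$ on the iterates (used in their Theorems 5--8), and a variance bound. Their Theorems 1--3 take $b_t=d$. Their Theorems 5--7 require, for some $\eta\ge0$,
\[
b_t\ge d\Big/\Big(1+\frac{4d\eta\gamma_{t+1}^2}{c_tM_2^2L^2}\Big),
\qquad\text{that is,}\qquad
d-b_t\le\frac{4d\,b_t\,\eta\gamma_{t+1}^2}{c_tM_2^2L^2}.
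\]
Since $b_t/c_t\le d$, this gives our Assumption 3 with $\kappa=2d\sqrt\eta/(M_2L)$.

\begin{itemize}
\item \emph{FK Theorems 1 and 5} assert the conclusion of Theorem~\ref{thm:main} for the same learning rates. They are therefore special cases of it.

\item \emph{FK Theorems 2 and 6} take $c=1$ and $\lambda\ge1$. They bound $(t+1)\E\Delta_t$ by a maximum that includes $C'/(\lambda-1)$, for some constant $C'$. For $\lambda>1$, apply Theorem~\ref{thm:rate} and take $C'=(\lambda-1)W$. For $\lambda=1$ their bound is not finite, and Appendix C shows that the rate $\mathcal O(1/t)$ can fail under the hypotheses of their Theorem 6. Taking $c=d$ gives their corollary on RADiSA, with the same proviso.

\item \emph{FK Theorems 3 and 7} assume $BL\gamma QP\le1$. They assert the conclusions of Theorem~\ref{thm:const} with $c=1$ and with $C'dB^3\gamma/(2\xi)$ in place of $\theta$, for some constant $C'$. By \eqref{eq:smooth} and \eqref{eq:convex} below, their assumptions give $R=M_1^2/(2\xi)$ and $R=\frac L2(M_2/2+\norm{\omega^*})^2$, respectively. Take $C'=C(1+R)$.

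\item \emph{FK Theorem 8} asserts convergence to $\omega^*$ when $b_t=d$ and $d_t=N$. Among other conditions, it requires $\gamma$ to lie below the positive root $z$ of
\[
\big((B-1)BLQP+LB\big)z+B^4(1+B^3L^2QP)L^3QP\,z^3=\min_tc_t/d.
\]
The coefficient of $z$ is at least $LB^2$, and $B^2\ge3B-2$ for every integer $B$. Hence Theorem~\ref{thm:exact} applies with $c=\min_tc_t$.
\end{itemize}

The statements in FK leave $C'$ unspecified, and we have not optimized it. In particular, our treatment of feature sampling makes $C$ depend on $d$ through $\kappa$.

Dropping the boundedness assumptions has a concrete benefit. Strong convexity makes $\nabla F$ unbounded on $\mathbb R^d$, so no objective meets the literal hypotheses of FK Theorems 1--3. Theorem~\ref{thm:main} covers, for example, every least squares problem with full column rank. FK do offer a divergence example (their Theorem 4) as evidence that boundedness is needed. Its proof, however, lets the length of the inner loop tend to infinity at a fixed learning rate. By Theorem~\ref{thm:main}, the divergence claim cannot extend to a fixed $B$ under the sampling and learning rate conditions of the main theorem.

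\newpage
\section{Appendix}

\subsection*{A\quad Problem Set-up and Notation}

We write $\E_t$ for expectation given all choices made before iteration $t$, and $a_t=\E\Delta_t$. Each $\omega^t$ takes finitely many values, so $a_t<\infty$. We use the familiar inequalities
\begin{gather}
\big|F(\omega+u)-F(\omega)-\ip{\nabla F(\omega)}u\big|\le\tfrac L2\norm u^2,\label{eq:smooth}\\
\tfrac\xi2\norm{\omega^t-\omega^*}^2\le\Delta_t\le\tfrac1{2\xi}\norm{\nabla F(\omega^t)}^2.\label{eq:convex}
\end{gather}
For \eqref{eq:smooth}, integrate $\nabla F$ along a segment. For \eqref{eq:convex}, apply Assumption 1 first at $\omega^*$, and then at $\omega^t$ with both sides minimized over $u$.

\subsection*{B\quad Diminishing Learning Rate Convergence}

\begin{lem}\label{lem:path}
Let Assumptions 1 and 2 hold, let $\gamma=\gamma_{t+1}\le1/(LB)$, and put $m=\max\{\norm{\mu^t},\norm{\nabla F(\omega^t)}\}$. For every outcome of the random choices,
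\[
\big|\Delta_{t+1}-\Delta_t+B\gamma\ip{\nabla F(\omega^t)}{\mu^t}\big|\le B(3B-2)L\gamma^2m^2.
\]
\end{lem}
\begin{proof}
Put $u_i=\bar\omega^i-\omega^t$. Step 4 reads $u_{i+1}=u_i-\gamma(\mu^t+v_i)$, where the gradient differences $v_i$ satisfy $\norm{I_Sv_i}\le L\norm{I_Su_i}$ for each $S\in\mathcal S$. Squaring and summing over $S$ gives $\norm{v_i}\le L\norm{u_i}$.

We show by induction that $\norm{u_i}\le2i\gamma m$, starting from $u_0=0$. If $1\le i\le B$ and the bound holds for all $k<i$, then
\begin{equation}\label{eq:inner}
\norm{u_i+i\gamma\mu^t}\le L\gamma\sum_{k<i}\norm{u_k}\le i(i-1)L\gamma^2m.
\end{equation}
As $iL\gamma\le1$, this gives $\norm{u_i}\le(2i-1)\gamma m$ and completes the induction. Now use \eqref{eq:smooth} with $u=u_B$ and \eqref{eq:inner} with $i=B$. The quantity to be bounded is at most
\[
m\norm{u_B+B\gamma\mu^t}+\tfrac L2\norm{u_B}^2\le\big[B(B-1)+\tfrac12(2B-1)^2\big]L\gamma^2m^2\le B(3B-2)L\gamma^2m^2.\qedhere
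\]
\end{proof}

\begin{pro}\label{pro:step}
If Assumptions 1--3 hold and $\gamma=\gamma_{t+1}\le1/(LB)$, then
\begin{align}
|\Delta_{t+1}-\Delta_t|&\le CB\gamma(1+\Delta_t),\label{eq:slow}\\
\E_t\Delta_{t+1}&\le(1-\lambda\gamma)\Delta_t+CB^2\gamma^2(1+\Delta_t).\label{eq:drift}
\end{align}
\end{pro}
\begin{proof}
Put $V=K(1+\Delta_t)$. For any $j$ and any set $S$ of features, \eqref{eq:convex} and the Cauchy--Schwarz inequality give
\[
\norm{g_j(I_S\omega^t)}\le\norm{g_j(0)}+L\norm{\omega^t}\le\sigma+L\sqrt{2\Delta_t/\xi}\le\sqrt V.
\]
Averaging and projecting preserve this bound, so $m^2\le V$. Lemma~\ref{lem:path} then yields $|\Delta_{t+1}-\Delta_t|\le4B\gamma V$, which implies \eqref{eq:slow}. Next we check that
\begin{equation}\label{eq:mean}
\E_t\ip{\nabla F(\omega^t)}{\mu^t}\ge\frac cd\norm{\nabla F(\omega^t)}^2-2\kappa\gamma V.
\end{equation}
If $b_t=d$, a given coordinate and a given observation are both sampled with probability $(c_t/d)(d_t/N)$. Thus $\E_t\mu^t=(c_t/d)\nabla F(\omega^t)$, and \eqref{eq:mean} holds. If $b_t<d$, then $d-b_t\ge1$, so $\kappa\gamma\ge1$ by Assumption 3. The right side of \eqref{eq:mean} is then at most $-V$, while the left side is at least $-V$.

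Lemma~\ref{lem:path}, \eqref{eq:mean} and \eqref{eq:convex} give $\E_t\Delta_{t+1}\le(1-\lambda\gamma)\Delta_t+(2\kappa B+3LB^2)\gamma^2V$, which implies \eqref{eq:drift}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $\gamma_t\to0$, there is a $T$ such that $LB\gamma_{t+1}\le1$ and $CB^2\gamma_{t+1}\le\lambda/2$ for all $t\ge T$. For these $t$, \eqref{eq:drift} gives
\begin{equation}\label{eq:tele}
a_{t+1}+\tfrac\lambda2\gamma_{t+1}a_t\le a_t+CB^2\gamma_{t+1}^2.
\end{equation}
Summing shows that $\E\sum_t\gamma_{t+1}\Delta_t=\sum_t\gamma_{t+1}a_t<\infty$. Hence $\sum_t\gamma_{t+1}\Delta_t<\infty$ almost surely.

Fix such an outcome and put $y_t=\Delta_t/(1+\Delta_t)\le\Delta_t$. For $t\ge T$, \eqref{eq:slow} gives
\[
|y_{t+1}-y_t|=\frac{|\Delta_{t+1}-\Delta_t|}{(1+\Delta_t)(1+\Delta_{t+1})}\le CB\gamma_{t+1},
\]
and therefore
\[
|y_{t+1}^2-y_t^2|\le2CB\gamma_{t+1}\Delta_t+(CB\gamma_{t+1})^2.
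\]
The right side is summable, so $y_t^2$ converges. Its limit is zero because $\sum\gamma_{t+1}y_t<\infty=\sum\gamma_{t+1}$. Thus $\Delta_t\to0$, and $\omega^t\to\omega^*$ by \eqref{eq:convex}.
\end{proof}

\subsection*{C\quad Sublinear Rate and a Counter Example}

\subsubsection*{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Take $T$ as above, enlarged so that $T\ge\lambda$. Summing \eqref{eq:tele} shows that $\beta=CB^2(1+\sup_ta_t)$ is finite. By \eqref{eq:drift},
\[
a_{t+1}\le\Big(1-\frac\lambda{t+1}\Big)a_t+\frac\beta{(t+1)^2}\qquad(t\ge T).
\]
For $\lambda>1$, let $W=\max\{\beta/(\lambda-1),\ \max_{t\le T}(t+1)a_t\}$. The claimed bound holds for $t\le T$. If it holds at some $t\ge T$, then
\[
a_{t+1}\le\frac W{t+1}-\frac{\lambda W-\beta}{(t+1)^2}\le\frac{Wt}{(t+1)^2}\le\frac W{t+2}.
\]
For $\lambda=1$ the recursion reads $(t+1)a_{t+1}\le ta_t+\beta/(t+1)$, so $ta_t=\mathcal O(\log t)$.

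To see that the logarithm can occur, take $d=B=P=Q=d_t=1$, $N=2$, $x_1=x_2=1$ and the losses $(z\pm1)^2/4$. Then $F(\omega)=(\omega^2+1)/4$, $\xi=1/2$ and $\lambda=1$. With independent uniform signs $\varepsilon_t$, the iteration is
\[
\omega^t=\Big(1-\frac1{2t}\Big)\omega^{t-1}+\frac{\varepsilon_t}{2t}.
\]
The iterates stay in $[-1,1]$, so the bounds on iterates and variance assumed in FK hold. However, $a_t=(1-\frac1{2t})^2a_{t-1}+\frac1{16t^2}$. Hence $ta_t\ge(t-1)a_{t-1}+\frac1{16t}$, and $a_t\ge(\log t)/(16t)$.
\end{proof}

\subsection*{D\quad Constant Learning Rate}

\subsubsection*{Proof of Theorem \ref{thm:const}}
\begin{proof}
Since $\Delta_t\le R$ and $\lambda\gamma\theta=CB^2\gamma^2(1+R)$, inequality \eqref{eq:drift} gives
\begin{equation}\label{eq:foster}
\E_t\Delta_{t+1}\le\Delta_t-\lambda\gamma(\Delta_t-\theta).
\end{equation}
Thus $a_{t+1}-\theta\le(1-\lambda\gamma)(a_t-\theta)$. When $\lambda\gamma<1$, iterating proves the bound in expectation.

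For the almost sure statement, fix an integer $T\ge0$ and a rational $\epsilon>0$. For $t\ge T$, let $A_t$ be the event that $\Delta_s\ge\theta+\epsilon$ for all $T\le s\le t$. By \eqref{eq:foster},
\[
\E[\Delta_{t+1}\mathbf 1_{A_{t+1}}]\le\E[\Delta_{t+1}\mathbf 1_{A_t}]\le\E[\Delta_t\mathbf 1_{A_t}]-\lambda\gamma\epsilon\,\mathbb P(A_t).
\]
Summing gives $\sum_t\mathbb P(A_t)<\infty$, so $\bigcap_tA_t$ is a null event. As $T$ and $\epsilon$ vary, these countably many null events cover $\{\liminf_t\Delta_t>\theta\}$.
\end{proof}

\subsection*{E\quad Convergence to Optimality with a Constant Learning Rate}

\subsubsection*{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Put $s=LB\gamma$. Then $s\le(3B-2)L\gamma<1$, and $\xi\le L$ gives $0<\rho\le2s(1-s)\le\frac12$. Here $\mu^t=I_{\mathcal C^t}\nabla F(\omega^t)$, so Lemma~\ref{lem:path} applies with $m=\norm{\nabla F(\omega^t)}$, and $\E_t\mu^t=(c_t/d)\nabla F(\omega^t)$. Together with \eqref{eq:convex}, this gives
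\[
\E_t\Delta_{t+1}\le\Delta_t-B\gamma\Big(\frac cd-(3B-2)L\gamma\Big)\norm{\nabla F(\omega^t)}^2\le(1-\rho)\Delta_t.
\]
Hence $a_t\le(1-\rho)^t\Delta_0$ and $\E\sum_t\Delta_t<\infty$. Therefore $\Delta_t\to0$ almost surely, and $\omega^t\to\omega^*$ by \eqref{eq:convex}.
\end{proof}

\end{document}
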